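# When Can a Blind Judge Be Unbiased? Characterizing Multicalibration from a Lossy Representation

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM judge can be debiased by multicalibrating it on a representation of its input, but the biases of interest concern groups defined on the input itself. Existing guarantees need the representation to reveal either the group or the judge's error, and they degrade for rare groups. We characterize the representations from which debiasing is possible. Our results are population-level, for finite input spaces and randomized judges, and measure calibration over score intervals conditionally on each group.

Let $\delta$ be Le Cam's testing deficiency of the representation for the family of groups. We prove that the best attainable bias, in the worst case over human preferences, lies between $\delta$ and $O(\sqrt{\delta\log(1/\delta)})$, however numerous or rare the groups are. The exponent $1/2$ is optimal, and the bound applies even when the Bayes predictor on the representation has bias $1/2$. When a decoder reproduces every group's distribution within $1/T$, we show that the worst-case bias equals the per-round error of online calibration over $T$ rounds, within a factor of three. Finally, we determine which binary classes of visible subgroups can be protected inside all hidden groups as the deficiency vanishes. With a decoder, they are the classes of finite Littlestone dimension. With testing deficiency alone, they are the classes of positive margin.

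## 1 Introduction

Language models now stand in for human raters in many evaluations, and their verdicts can depend on the position, length or origin of an answer (Zheng et al., 2023). Barbera et al. (2026) treat each such bias as miscalibration on a group. Their method, CaLLM, applies multicalibration (Hébert-Johnson et al., 2018) to an embedding of the comparison. The corrected judge is *blind*: it sees the embedding, but not the groups on which it is assessed.

Barbera et al. ask when a blind judge controls these groups. Their bound multiplies the unrecoverable part of the group by the unrecoverable part of the error, and divides by the group's prevalence. Hu et al. (2026) show that recovering the groups is necessary if every labeling must be handled and errors are weighted by prevalence. Bias, however, is measured *within* a group, and prevalence-weighted error says little about rare groups. For within-group bias, these results leave open what the representation must preserve.

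We show that recoverability is not the answer. The representation must preserve the *means* of bounded functions in every group, and this is also enough. For example, it suffices that some decoder map the representations of each group back to roughly that group's distribution, even if each decoded input has a label unrelated to the original. Ordinary multicalibration on the representation can fail completely in this regime. The judges that succeed come from online forecasting, although the problem itself is static.

**Our contributions.** For finite input spaces and randomized judges, at the population level:

- (i) We characterize by the testing deficiency the representations that permit small bias for every preference function, with the optimal exponent (Theorem 1, Corollary 1).
- (ii) We prove that worst-case blind calibration with a decoder is equivalent to online calibration, for every family of bounded tests (Theorem 2).
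- (iii) We characterize the binary classes that can also be protected inside each group, by Littlestone dimension with a decoder and by margin without one (Theorems 3 and 4).
- (iv) We show that the judge of (i) competes, in every group, with the best member of a given finite class for that group (Theorem 5).

## 2 Preliminaries

**Blind judges.** A comparison $X$ lies in a finite set $\mathcal X$, such as the prompts and answer pairs of bounded length. No bound depends on $|\mathcal X|$. The human verdict is $Y\in\{0,1\}$, with *preference function* $\eta(x)=\mathbb P(Y=1\mid X=x)$. The representation is $Z=\phi(X)\in\mathcal Z$. A *judge* assigns to each $z$ a finitely supported distribution on $[0,1]$, and draws its score $V$ from it with fresh randomness. Throughout, $C$ denotes a positive absolute constant that may change between occurrences.

**Bias groups.** A group $g$ is a distribution $P_g$ on $\mathcal X$, with expectation $\mathbb E_g$. All groups share $\eta$. An indicator group in a population $P$ gives $P_g=P(\cdot\mid g(X)=1)$. The comparisons involving a given source model also form a group. The family $\mathcal G$ of groups is arbitrary.

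**Definition 1 (Per-group bias).** Let $\mathcal H$ be a class of functions $\mathcal Z\to[0,1]$ containing the constant $1$. Set
$$\operatorname{bias}_{g,\mathcal H}(V)=\sup_{h\in\mathcal H}\ \sup_{I}\ \bigl|\mathbb E_g[(Y-V)\,h(Z)\,\mathbb 1\{V\in I\}]\bigr|,$$
where $I$ ranges over the subintervals of $[0,1]$.

For $\mathcal H=\{1\}$, this is the population version of the within-group cumulative calibration error (ECCE-R) underlying the metric of Barbera et al. A larger $\mathcal H$ asks for multicalibration on visible subgroups inside each hidden group.

**Deficiency.** We use two classical measures of the information that $\phi$ loses (Le Cam, 1964; Torgersen, 1991). Neither involves labels.

**Definition 2 (Testing deficiency).** The representation *matches means with errors* $(\delta_g)_{g\in\mathcal G}$ if, for every $s:\mathcal X\to[0,1]$, there is $\tilde s:\mathcal Z\to[0,1]$ with
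$$|\mathbb E_g s(X)-\mathbb E_g\tilde s(Z)|\le\delta_g\qquad\text{for all }g\in\mathcal G.$$
The least possible common value of the $\delta_g$ is $\delta_{\rm test}$.

**Definition 3 (Decoding deficiency).** A *decoder* is a Markov kernel $K$ from $\mathcal Z$ to $\mathcal X$. Let $P_g^K$ be the law of $X'\sim K(\cdot\mid\phi(X))$ when $X\sim P_g$. Set
$$\delta_{\rm dec}=\min_K\ \sup_{g}\ \mathrm{TV}(P_g,P_g^K).$$

The choice $\tilde s(z)=\sum_xK(x\mid z)s(x)$ matches means with errors $\mathrm{TV}(P_g,P_g^K)$. Hence $\delta_{\rm test}\le\delta_{\rm dec}$.

## 3 Multicalibrated Blind Judges

We study the following task.

> **Given:** a representation $\phi$, groups $\mathcal G$, a class $\mathcal H$ and a preference function $\eta$.
>
> **Do:** find one judge on $\phi$ whose bias is small in every group.

There are three obstacles. **First**, matching means does not tie the score to the label of the actual input, whereas calibration does (Section 3.1). **Second**, $\mathcal H$ may be infinite, and then the two deficiencies behave differently (Section 3.2). **Third**, the judge must depart from the Bayes predictor, which could cost accuracy (Section 3.3).

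### 3.1 Bias Mitigation Guarantees without Recoverability

**Theorem 1 (Mean matching suffices).** *Suppose $\phi$ matches means with errors $(\delta_g)$. Let $\mathcal H\ni1$ be finite and let $0<\varepsilon\le1/2$. Fix any $\eta$, and put*
$$a_g=(\delta_g+\varepsilon)\log\frac{2|\mathcal H|}{\varepsilon},\qquad \lambda_g^2=\min_{h\in\mathcal H}\mathbb E_g\bigl(\eta(X)-h(Z)\bigr)^2 .$$
*There is a single judge $V$ such that*
$$\operatorname{bias}_{g,\mathcal H}(V)\le C\bigl(\lambda_g\sqrt{a_g}+a_g\bigr)\qquad\text{for every }g\in\mathcal G .$$

*Proof.* See Appendix A.2. ∎

Neither the number of groups nor their prevalence enters the bound. The hypothesis is also necessary, which gives our characterization.

**Corollary 1 (Which representations can be debiased).** *Let $\beta=\sup_\eta\inf_V\sup_g\operatorname{bias}_{g,\{1\}}(V)$. Then*
$$\delta_{\rm test}\ \le\ \beta\ \le\ C\sqrt{\delta_{\rm test}\log(1/\delta_{\rm test})},$$
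*where the right side is $0$ if $\delta_{\rm test}=0$.*

*Proof.* For the lower bound, given $s$, take $\eta=s$ and $\tilde s(z)=\mathbb E[V\mid Z=z]$. For the upper bound, note that $\delta_{\rm test}\le1/2$ and $\lambda_g\le1$. Apply Theorem 1 with $\varepsilon=\delta_{\rm test}$, or let $\varepsilon\to0$ if $\delta_{\rm test}=0$. ∎

Theorem 3 below shows that the square root cannot be improved. If a decoder is available, the groups need not even be listed.

**Corollary 2 (Undocumented groups).** *Fix $\eta$, a decoder $K$, and $\mathcal H,\varepsilon$ as in Theorem 1. One judge satisfies the bound of Theorem 1 for all distributions $P_g$ on $\mathcal X$ at once, with $\delta_g=\mathrm{TV}(P_g,P_g^K)$.*

*Proof.* Take $\mathcal G$ to be the set of all distributions. ∎

To compare with Barbera et al., take an indicator group of prevalence $p$ and the posterior decoder $K=P(\cdot\mid Z)$. Then $\delta_g=\mathbb E\operatorname{Var}(g\mid Z)/p$. If $\mathbb E[Y\mid Z]\in\mathcal H$, then $\lambda_g^2\le\mathbb E\operatorname{Var}(\eta\mid Z)/p$. So $\lambda_g\sqrt{\delta_g}$ is at most the single-band form of their product term. At the price of a logarithm and the additive $a_g$, Corollary 2 extends that bound from the posterior decoder to every decoder. This can turn a vacuous bound into a vanishing one.

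**Proposition 1 (Multicalibrating the representation can fail).** *For each $T\ge2$ there are a population, a representation, a preference function and a family of indicator groups that includes the whole population, such that $\delta_{\rm dec}\le(2+\log_2T)/T$ and:*

1. *every group other than the population has $P(g=1\mid Z)=1/2$ at each of its members;*
2. *the score $\mathbb E[Y\mid Z]$, which is exactly multicalibrated against all functions of $Z$, has bias $1/2$ on some group;*
3. *every deterministic judge has bias at least $1/4$ on some group.*

*Here $\mathcal H=\{1\}$.*

*Proof.* See Appendix A.3. ∎

On the same instance, Corollary 1 gives a judge with bias $O(\log T/\sqrt T)$ on every group.

### 3.2 The Value of a Decoder

We now fix the calibration tests and take the worst case over everything else. Let $\mathcal C$ be a set of *contexts*, such as embedding vectors, and let $\mathcal W$ be a family of tests $w:\mathcal C\times[0,1]\to[-1,1]$. An *instance* consists of $(\mathcal X,\phi,\mathcal G,\eta)$ and a map $c:\mathcal Z\to\mathcal C$. Its value is
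$$\inf_V\ \sup_{g}\ \sup_{w\in\mathcal W}\ \bigl|\mathbb E_g[w(c(Z),V)(Y-V)]\bigr| .$$
Let $B_{\rm dec}(\delta)$ be the supremum of the value over instances with $\delta_{\rm dec}\le\delta$. Define $B_{\rm test}(\delta)$ in the same way using $\delta_{\rm test}$.

In round $t$ of the *online game*, an adversary reveals $c_t$, a forecaster chooses a finitely supported distribution $\mu_t$ on $[0,1]$, and the adversary then picks $y_t\in\{0,1\}$. Put
$$S_t(w)=\sum_{i\le t}\int w(c_i,v)(y_i-v)\,d\mu_i(v).$$
For finite $\mathcal C'\subseteq\mathcal C$, let $R(T;\mathcal C')$ be the minimax value of $\max_{t\le T}\sup_w|S_t(w)|$ with contexts in $\mathcal C'$. Let $R(T)=\sup_{\mathcal C'}R(T;\mathcal C')$.

**Theorem 2 (Equivalence with online calibration).** *For every $\mathcal W$ and every integer $T\ge1$,*
$$\frac{R(T)}{3T}\ \le\ B_{\rm dec}(1/T)\ \le\ \frac{3R(T)}{T}.$$
*More generally, $B_{\rm dec}(\delta)\le(1/T+2\delta)R(T)$ for all $\delta\ge0$.*

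*Proof.* See Appendix A.4. ∎

The judge is explicit. Starting from $Z$, it alternately decodes and encodes for a random number of steps. It shows the decoded inputs and their labels to an online forecaster *in reverse order*, and treats the real input as the next round. Each group is nearly stationary for this chain, so the forecaster's errors telescope in every group at once.

For the next two theorems, let $\mathcal H\subseteq\{0,1\}^{\mathcal C}$ contain $1$ and at least one other function. The tests are $h(c)\mathbb 1\{v\in I\}$, as in Definition 1. The *Littlestone dimension* of $\mathcal H$ is the largest depth of a complete binary tree of contexts in which every path is realized by some $h\in\mathcal H$.

**Theorem 3 (With a decoder: Littlestone dimension).** *Let $\mathcal H$ have Littlestone dimension $d\le\infty$. For $0<\delta\le1/2$,*
$$C^{-1}\min\{1,\sqrt{d\delta}\}\ \le\ B_{\rm dec}(\delta)\ \le\ C\sqrt{\delta\,(d+\log(1/\delta))}.$$
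*In particular, $B_{\rm dec}(\delta)\to0$ as $\delta\to0$ if and only if $d<\infty$.*

*Proof.* See Appendix A.5. ∎

The class $\{0,1\}$ shows that the exponent in Corollary 1 is optimal. The class of all binary functions on $d$ contexts shows that Theorem 1 needs its factor $\sqrt{\log|\mathcal H|}$. Thresholds on a real feature have $d=\infty$, so small deficiency does not suffice for unquantized decision trees.

Without a decoder, a different quantity decides. For finite $\mathcal C'\subseteq\mathcal C$, let $\mathcal H'$ be the restriction of $\mathcal H$ to $\mathcal C'$. A *split* is a triple $(c,\nu_0,\nu_1)$, where $c\in\mathcal C'$ and $\nu_y$ is a distribution on $\{h\in\mathcal H':h(c)=y\}$. Define
$$\gamma(\mathcal C')=\max_{\text{unit vectors }(a_h)}\ \min_{\text{splits}}\ \bigl\|\mathbb E_{\nu_1}a_h-\mathbb E_{\nu_0}a_h\bigr\|_2 .$$
The *margin* $\gamma$ of $\mathcal H$ is the infimum of $\gamma(\mathcal C')$ over the finite sets that admit a split. Up to a constant factor, it is the usual best margin of an embedding of $\mathcal H$ into halfspaces.

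**Theorem 4 (Without a decoder: margin).** *If $\gamma>0$, then for $0<\delta\le1/2$,*
$$B_{\rm test}(\delta)\le C\gamma^{-1}\sqrt{\delta\log(1/\delta)}.$$
*If $\gamma<L^{-2L}$ for an integer $L\ge2$, then $B_{\rm test}(3/L)\ge1/12$. In particular, $B_{\rm test}(\delta)\to0$ as $\delta\to0$ if and only if $\gamma>0$.*

*Proof.* See Appendix A.6. ∎

The two criteria differ. The lines of all finite projective planes, together with the constant $1$, have $d\le3$ and $\gamma=0$ (Appendix A.6). For this class, a good decoder guarantees vanishing bias, while arbitrarily accurate mean matching can leave constant bias.

### 3.3 Predictive Performance Guarantees for Blind Judges

Write $\hat Y=\mathbb 1\{V\ge1/2\}$ for the judge's decision.

**Theorem 5 (Performance in every group).** *The judge constructed for Theorem 1 satisfies, for all $g\in\mathcal G$ and $h\in\mathcal H$,*
$$\mathbb E_g(Y-V)^2\le\mathbb E_g(Y-h(Z))^2+Ca_g .$$
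*If $h$ is binary, then also*
$$P_g(\hat Y=Y)-P_g(h(Z)=Y)\ \ge\ \mathbb E_g\bigl[|2V-1|\,\mathbb 1\{\hat Y\ne h(Z)\}\bigr]-4\operatorname{bias}_{g,\mathcal H}(V).$$

*Proof.* See Appendix A.7. ∎

The best $h$ may differ between groups, and the judge competes with each of them without observing the group. If the base score $f_0$ is part of $Z$, as in CaLLM, we may put $\mathbb 1\{f_0\ge1/2\}$ in $\mathcal H$. This gives a version of the accuracy guarantee of Barbera et al. inside each hidden group.

## 4 Related Work

**Calibration on unobserved groups.** Bharti et al. (2025) bound multicalibration error through the error of proxy groups. Barbera et al. (2026) separate missing group information from missing label information. Hu et al. (2026) prove that the conditional-mean predictor is multicalibrated under every labeling, in prevalence-weighted error, exactly when the groups are approximately recoverable. They also extend the necessity to other calibrated predictors. Proposition 1 is consistent with this, because its unrecoverable groups are exponentially rare.

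**Multiaccuracy and multicalibration.** For groups that are functions of the predictor's input, Casacuberta et al. (2026) reduce multicalibration to repeated calls to a multiaccuracy oracle on synthetic labels. Theorem 1 is a reduction of the same type, and the possibility of such a reduction is their discovery. Theorem 1 adds a conditional guarantee for hidden groups, with the optimal exponent and the product form.

**Deficiency and online learning.** Van Rooyen and Williamson (2014) use deficiency to assess learned features. Le Cam's theory transfers risks whose loss depends on the parameter and the action. Calibration also depends on the discarded label, which is why a further argument is needed. Theorem 3 uses the regret bounds of Ben-David et al. (2009) and Alon et al. (2021), and the known route from online learning to online multicalibration (Gupta et al., 2022; Farina and Perdomo, 2026). Feldman and Xiao (2015) used lines over finite fields to separate online learning from pure private learning. We are not aware of earlier versions of Theorems 2–4.

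## 5 Conclusion

A representation permits small within-group bias for every preference function exactly when its testing deficiency is small. It need not reveal the groups. With a decoder, the worst-case problem is online calibration. Littlestone dimension and margin determine which visible subgroups can be protected as well.

**Limitations and future work.** Our results are existence theorems and lower bounds, and we report no experiments. The construction in Theorem 1 uses $\eta$ and is not claimed to be efficient. The judge of Theorem 2 needs labels for fewer than $T$ decoded inputs per prediction. Corollary 1 takes the worst case over preferences, so a particular $\eta$ may be easier. We do not determine whether the logarithms in $1/\delta$ are needed, and the two bounds of Theorem 4 do not match quantitatively. Learning these judges from a fixed sample is the natural next problem.

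## Appendix A: Proofs

### A.1 Two Lemmas

Let $\mathcal V_m=\{0,1/m,\dots,1\}$. The first lemma is the two-point forecast of Foster (1999).

**Lemma 1.** *For every $W:\mathcal V_m\to[-1,1]$ there is a distribution $\mu$ on $\mathcal V_m$ with $\mathbb E_{V\sim\mu}[W(V)(y-V)]\le1/m$ for all $y\in[0,1]$.*

*Proof.* If $W(0)\le0$, take $V=0$. If $W(1)\ge0$, take $V=1$. Otherwise some adjacent $v<v'$ have $W(v)>0\ge W(v')$. Mix them so that $\mathbb EW(V)=0$. Then $\mathbb E[W(V)(y-V)]=\mathbb E[W(V)(v-V)]\le1/m$. ∎

The second lemma matches many means at once while preserving a norm constraint. It uses the classical embedding of $\ell_p$ into $L_1$ by stable laws (Bretagnolle et al., 1966). Let $\mathbb B$ be the unit ball of $\ell_q^N$, where $2\le q<\infty$.

**Lemma 2.** *Suppose $\phi$ matches means with errors $(\delta_g)$. For every $u:\mathcal X\to\mathbb B$ there is $\tilde u:\mathcal Z\to\mathbb B$ with $|\mathbb E_gu_j(X)-\mathbb E_g\tilde u_j(Z)|\le2\delta_g$ for all $g$ and $j$.*

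*Proof.* Let $p=q/(q-1)\in(1,2]$. Let $\xi$ have independent symmetric $p$-stable coordinates with $\mathbb E|\xi_j|=1$, so that $\mathbb E|\langle a,\xi\rangle|=\|a\|_p$. Differentiating at $a\ne0$, by dominated convergence, gives
$$\mathbb E[\operatorname{sign}\langle a,\xi\rangle\,\xi]=\nabla\|a\|_p.$$
If $u(x)\neq0$ and $a_j(x)=\operatorname{sign}(u_j(x))|u_j(x)|^{q-1}$, this gradient equals $u(x)/\|u(x)\|_q$. Hence, for every $x$,
$$u(x)=\mathbb E_\xi[s_\xi(x)\,\xi],\qquad s_\xi(x)=\|u(x)\|_q\operatorname{sign}\langle a(x),\xi\rangle\in[-1,1].$$
Only finitely many functions $s_\xi$ occur. For each, rescaling Definition 2 gives $\tilde s_\xi:\mathcal Z\to[-1,1]$ whose group means differ from those of $s_\xi$ by at most $2\delta_g$. Put $\tilde u(z)=\mathbb E_\xi[\tilde s_\xi(z)\,\xi]$.

For all $a$ we have $\langle a,\tilde u(z)\rangle\le\mathbb E|\langle a,\xi\rangle|=\|a\|_p$, so $\tilde u(z)\in\mathbb B$. The error in coordinate $j$ is at most $2\delta_g\mathbb E|\xi_j|=2\delta_g$. ∎

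### A.2 Proof of Theorem 1

We store accumulated calibration errors in a vector-valued function of $Z$. Each update makes this vector depend on $X$, and Lemma 2 turns it back into a function of $Z$. The polynomial potential and the second-order update with several rates are standard in online learning (Cesa-Bianchi and Lugosi, 2006; Koolen and van Erven, 2015).

**Setup.** Let $m=\lceil1/\varepsilon\rceil$. Use the tests $w(z,v)=\pm h(z)\mathbb 1\{v\in I\}$ and $w(z,v)=h(z)-v$, where $h\in\mathcal H$ and $I$ is an interval of $\mathcal V_m$. Index coordinates by pairs $j=(w_j,\kappa_j)$ of a test and a rate $\kappa_j\in\{2^{-i}:4\le i\le m+4\}$. There are $N\le3|\mathcal H|(m+1)^3$ coordinates. Set $q=\log_2(Nm)$, so that $2\le q\le C\log(2|\mathcal H|/\varepsilon)$.

**One step.** Start from $u^1=0$. Given $u^t:\mathcal Z\to\mathbb B$, fix $z$ and put $\bar u_j=\max\{u^t_j(z),1/2\}$. Then
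$$\sum_j\bar u_j^q\le1+N2^{-q}=1+1/m.$$
The function $W(v)=\sum_j\bar u_j^{q-1}\kappa_jw_j(z,v)$ therefore satisfies $|W|\le\frac18\sum_j\bar u_j^q\le1$. Let $\mu_z^t$ be the distribution that Lemma 1 gives for $W$. For $x$ with $\phi(x)=z$ and $V\sim\mu_z^t$, define
$$r_j=\mathbb E[w_j(z,V)(\eta(x)-V)],\qquad b_j=\mathbb E[w_j(z,V)^2(\eta(x)-V)^2],$$
$$d_j=d_j^t(x)=\kappa_jr_j-4\kappa_j^2b_j .$$
Since $r_j^2\le b_j\le1$ and $\kappa_j\le1/16$, we have $|d_j|\le\frac54\kappa_j\sqrt{b_j}$. Hence $d_j+2d_j^2\le\kappa_jr_j$.

Put $u_j'(x)=\bar u_j+d_j/q>0$. Using $e^s\le1+s+s^2$ for $|s|\le1$, and $\bar u_j\ge1/2$,
$$(u_j')^q\le\bar u_j^qe^{d_j/\bar u_j}\le\bar u_j^q+\bar u_j^{q-1}(d_j+2d_j^2)\le\bar u_j^q+\bar u_j^{q-1}\kappa_jr_j .$$
The last terms sum over $j$ to $\mathbb E[W(V)(\eta(x)-V)]\le1/m$. Thus $\|u'(x)\|_q^q\le1+2/m$, and $\|u'(x)\|_q\le1+2/(mq)$.

Dividing $u'$ by $1+2/(mq)$ places it in $\mathbb B$ and lowers each coordinate by at most $2/(mq)$. Apply Lemma 2 to the result and call the output $u^{t+1}$. For all $g$ and $j$,
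$$\mathbb E_gu_j^{t+1}\ \ge\ \mathbb E_gu_j^t+\frac1q\mathbb E_gd_j^t-\frac2{mq}-2\delta_g. \tag{1}$$

**The judge.** Given $z$, draw $t$ uniformly from $\{1,\dots,m\}$ and then $V\sim\mu_z^t$. Fix $g$, and let $A=2q(\delta_g+1/m)\le Ca_g$. For a test $w$, write
$$r=\mathbb E_g[w(Z,V)(\eta(X)-V)],\qquad b=\mathbb E_g[w(Z,V)^2(\eta(X)-V)^2].$$
Replacing $\eta(X)$ by $Y$ does not change $r$. Sum (1) over $t\le m$ and use $u_j^{m+1}\le1$. For every rate $\kappa$ this gives
$$\kappa r-4\kappa^2b\le\frac qm+\frac2m+2q\delta_g\le A. \tag{2}$$

Let $\kappa_*=\sqrt{A/(4b)}$, which is at least $m^{-1/2}$ and may be infinite. If $\kappa_*\ge1/16$, then $b\le64A$, and $\kappa=1/16$ gives $r\le32A$. Otherwise some rate lies in $(\kappa_*/2,\kappa_*]$, and it gives $r\le6\sqrt{Ab}$. In both cases,
$$r\le6\sqrt{Ab}+32A. \tag{3}$$

**The variance term.** Apply (2) with $w=h-v$ and $\kappa=1/16$. This gives $\mathbb E_g[(h-V)(\eta-V)]\le\frac14\mathbb E_g(h-V)^2+16A$. Therefore
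$$\mathbb E_g(\eta-V)^2-\mathbb E_g(\eta-h)^2=2\,\mathbb E_g[(h-V)(\eta-V)]-\mathbb E_g(h-V)^2\le32A. \tag{4}$$
So $b\le\lambda_g^2+32A$ for every test. By (3), $\operatorname{bias}_{g,\mathcal H}(V)\le6\lambda_g\sqrt A+66A$. ∎

### A.3 Proof of Proposition 1

Let $P$ be uniform on the binary strings of lengths $1,\dots,T$. Let $\phi$ delete the last bit, and let $Y$ be that bit. Besides the population, take one group for each $\omega\in\{0,1\}^T$, consisting of the nonempty prefixes of $\omega$.

Put $\ell=\lceil\log_2T\rceil$. If $z$ has length at least $T-\ell$, the decoder appends a fair bit. Otherwise it outputs $z$ itself, or an arbitrary string if $z$ is empty.

Under $P$, the decoder preserves the distribution on strings longer than $T-\ell$, and the remaining strings have mass at most $2^{-\ell}\le1/T$. Within a prefix group, it maps the prefixes of lengths $2,\dots,T-\ell$ onto those of lengths $1,\dots,T-\ell-1$. So the total variation distance is at most $(\ell+1)/T$ in every group.

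Claim 1 holds because exactly one of the two extensions of a proper prefix of $\omega$ is a prefix of $\omega$. For claim 2, $\mathbb E[Y\mid Z]=1/2$, while $Y=1$ throughout the group of $\omega=1^T$.

For claim 3 we use the argument of Oakes (1985). Given a deterministic judge $f$, define $\omega_t=\mathbb 1\{f(\omega_{<t})<1/2\}$. In the group of $\omega$,
$$\mathbb E_g[(Y-f)\mathbb 1\{f<1/2\}]-\mathbb E_g[(Y-f)\mathbb 1\{f\ge1/2\}]\ge1/2 .$$
One of the two terms has absolute value at least $1/4$. ∎

### A.4 Proof of Theorem 2

**Upper bound.** Fix an instance and a decoder $K$ with $\mathrm{TV}(P_g,P_g^K)\le\delta$ for all $g$. For $R'>R(T)$, fix a forecaster on the contexts $c(\mathcal Z)$ that guarantees $|S_t(w)|\le R'$ for all $t\le T$ and all $w$.

From $X_0$, generate the chain
$$Z_i=\phi(X_i),\qquad Y_i\sim\operatorname{Bernoulli}(\eta(X_i)),\qquad X_{i+1}\sim K(\cdot\mid Z_i),$$
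where $(X_0,Y_0)$ is the real example. The judge can simulate all terms with $i\ge1$ from $Z_0$. It draws $s$ uniformly from $\{0,\dots,T-1\}$ and gives the forecaster the rounds
$$(c(Z_s),Y_s),\ \dots,\ (c(Z_1),Y_1).$$
It then presents $c(Z_0)$ and outputs $V\sim\mu_{s+1}$.

Fix $w$. Let $F_n(x)$ be the expectation, given $X_0=x$, of $S_n(w)$ on the rounds $(c(Z_{n-1}),Y_{n-1}),\dots,(c(Z_0),Y_0)$. Then $F_0=0$ and $|F_n|\le R'$.

Given $s$, the judge's expected error on $w$ is $\mathbb E[S_{s+1}(w)-S_s(w)]$. Its first $s$ rounds come from the chain started at $X_1$. By the Markov property, the error equals $\mathbb EF_{s+1}(X_0)-\mathbb EF_s(X_1)$.

If $X_0\sim P_g$, then $X_1\sim P_g^K$, so $|\mathbb EF_s(X_1)-\mathbb E_gF_s|\le2\delta R'$. Averaging over $s$ and telescoping,
$$\bigl|\mathbb E_g[w(c(Z),V)(Y-V)]\bigr|\le\frac{|\mathbb E_gF_T|}{T}+2\delta R'\le\Bigl(\frac1T+2\delta\Bigr)R' .$$
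Now let $R'\downarrow R(T)$.

**Lower bound.** Fix a finite $\mathcal C'$. Let $\mathcal X$ consist of the sequences $((c_1,y_1),\dots,(c_t,y_t))$ over $\mathcal C'\times\{0,1\}$ with $1\le t\le2T$. The representation deletes $y_t$, the context is $c_t$, and $\eta=y_t$. For each sequence of length $n\in[T,2T]$, take the group that is uniform on its $n$ nonempty prefixes.

The decoder deletes $c_t$ as well, acting arbitrarily when $t=1$. It changes each group by at most $1/n$ in total variation, so $\delta_{\rm dec}\le1/T$.

A judge on this instance is a forecaster for $2T$ rounds, and its error on a group is $S_n(w)/n$. If all these errors are at most $\beta$ in absolute value, then $|S_n(w)|\le n\beta$ on every sequence, for $T\le n\le2T$. Give this forecaster $T$ fixed dummy rounds before the game starts. The resulting forecaster has errors
$$|S_{T+t}(w)-S_T(w)|\le3T\beta\qquad(t\le T).$$
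Hence $\beta\ge R(T;\mathcal C')/(3T)$. Take the supremum over $\mathcal C'$. ∎

### A.5 Proof of Theorem 3

We use the following result. For a binary class of Littlestone dimension $d$, the minimax expected regret of randomized online classification over $T$ rounds is $\Theta(\min\{T,\sqrt{dT}\})$. The lower bound is due to Ben-David et al. (2009) and the upper bound to Alon et al. (2021).

By Theorem 2 with $T=\lceil1/\delta\rceil$, it suffices to prove
$$C^{-1}\min\{T,\sqrt{dT}\}\le R(T)\le C\sqrt{T(d+\log T)}.$$

**Lower bound.** For $y,h\in\{0,1\}$ and $\hat y=\mathbb 1\{v\ge1/2\}$,
$$\mathbb 1\{\hat y=y\}-\mathbb 1\{h=y\}=(\hat y-h)(2y-1)=|2v-1|\,\mathbb 1\{\hat y\ne h\}+2(\hat y-h)(y-v). \tag{5}$$
Both $\hat y$ and $h$ are tests. So thresholding a forecaster whose errors are at most $R'$ gives a classifier with expected regret at most $4R'$. Apply the regret lower bound on the contexts of a shattered tree of depth $\min\{d,T\}$.

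**Upper bound.** Assume $d<\infty$. We first extend the regret bound to gains $\ell_t\in[-1,1]$. Give the optimal learner independent binary labels with means $(1+\ell_t)/2$, and let $p_t$ be its probability of predicting $1$. Taking expectations in the regret bound gives
$$\sum_{i\le t}\ell_i\,(h(c_i)-p_i)\le C\sqrt{dT}\qquad(h\in\mathcal H) \tag{6}$$
for $t=T$. Padding with zero gains gives it for $t<T$. Since $p_t$ is a deterministic function of $c_1,\dots,c_t$ and $\ell_1,\dots,\ell_{t-1}$, (6) also holds for adaptively generated sequences.

Run one such learner for each pair $e=(I,\sigma)$ of an interval of $\mathcal V_T$ and a sign, with gains
$$\ell_t^e=\sigma\int_I(y_t-v)\,d\mu_t(v).$$
Combine these at most $2(T+1)^2$ learners by exponential weights $\alpha_t^e$, with rewards $p_t^e\ell_t^e$. The regret of this combination is at most $C\sqrt{T\log T}$ at every $t\le T$. Choose $\mu_t$ by Lemma 1 for
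$$W(v)=\sum_{e=(I,\sigma)}\alpha_t^e\,p_t^e\,\sigma\,\mathbb 1\{v\in I\}.$$
Then $\sum_e\alpha_t^ep_t^e\ell_t^e\le1/T$ in each round. Adding the two regret bounds, for every $e$, $h$ and $t\le T$,
$$\sum_{i\le t}\ell_i^e\,h(c_i)\le1+C\sqrt{T\log T}+C\sqrt{dT}.$$
The left side is $\sigma S_t(h\mathbb 1_I)$. ∎

### A.6 Proof of Theorem 4

**Upper bound.** We replace $\mathcal H$ by a random finite class, using a standard random-projection protocol (cf. Kremer et al., 1999).

Fix an instance and a finite $\mathcal C'\supseteq c(\mathcal Z)$ that admits a split. Take unit vectors $a_h$ attaining $\gamma(\mathcal C')\ge\gamma$. At each context $c$ where the members of $\mathcal H$ disagree, the convex hulls of $\{a_h:h(c)=1\}$ and $\{a_h:h(c)=0\}$ are at distance at least $\gamma$. So there are a unit vector $n_c$ and a threshold $\theta_c$ with
$$(2h(c)-1)(\langle a_h,n_c\rangle-\theta_c)\ge\gamma/2\qquad\text{for all }h.$$
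Draw standard Gaussian vectors $G_1,\dots,G_k$. For $\sigma\in\{\pm1\}^k$, define
$$h_\sigma(c)=\mathbb 1\Bigl\{\sqrt{\pi/2}\;\frac1k\sum_i\sigma_i\langle G_i,n_c\rangle\ge\theta_c\Bigr\}$$
at such contexts, and $h_\sigma(c)=1$ elsewhere.

Let $\sigma(h)_i=\operatorname{sign}\langle G_i,a_h\rangle$. The variables $\sqrt{\pi/2}\,\sigma(h)_i\langle G_i,n_c\rangle$ are independent, have mean $\langle a_h,n_c\rangle$, and are sub-Gaussian with an absolute constant. For $k=\lceil C\gamma^{-2}\log(1/\delta)\rceil$, it follows that $\mathbb P(h_{\sigma(h)}(c)\ne h(c))\le\delta$ for all $h$ and $c$.

For each outcome of the class $\{h_\sigma\}\cup\{1\}$, take the judge of Theorem 1 with $\varepsilon=\delta$. Only finitely many classes occur, so the mixture of these judges is a judge. Replacing $h$ by $h_{\sigma(h)}$ costs at most $\delta$ in expectation. The mixture therefore has bias at most $\delta+C(\sqrt a+a)$, where $a=\gamma^{-2}\delta\log(1/\delta)$. Since $\gamma\le2$ and bias never exceeds $1$, the claim follows.

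**Lower bound.** Fix a finite $\mathcal C'$ with $\gamma_0:=\gamma(\mathcal C')\le L^{-2L}$. We hide the group in a list of decoys whose length is drawn from $L$ widely separated scales.

*Step 1: a hard distribution over splits.* This step is a form of the duality between margin and discrepancy (Linial and Shraibman, 2009). For a split $\tau$, put $D_\tau=\nu_1-\nu_0\in\mathbb R^{\mathcal H'}$. Then
$$\gamma_0^2=\max_G\min_\tau D_\tau^\top GD_\tau,$$
where $G$ ranges over positive semidefinite matrices with unit diagonal. By the minimax theorem and Carathéodory's theorem, some finitely supported law of $\tau$ has $M=\mathbb E[D_\tau D_\tau^\top]$ with $\max_G\langle G,M\rangle=\gamma_0^2$.

The dual of this last program minimizes the trace of a diagonal matrix that dominates $M$. Both programs are strictly feasible. So there is a probability vector $\rho$ on $\mathcal H'$ with
$$\mathbb E_\tau\langle D_\tau,f\rangle^2\le\gamma_0^2\,\mathbb E_\rho f^2\qquad\text{for all }f:\mathcal H'\to\mathbb R. \tag{7}$$
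Let $\bar\nu=\mathbb E_\tau(\nu_0+\nu_1)/2$.

*Step 2: the instance.* Generate $(\Theta,Z,Y)$, with $\Theta\in\mathcal H'$, by one of two equally likely branches. The branch is visible in $Z$.

- *Open branch.* Draw $\Theta\sim\rho$ and set $Z=\Theta$. Use a fixed context $c_0\in\mathcal C'$ and set $Y=\Theta(c_0)$.
- *List branch.* Draw $\tau=(c,\nu_0,\nu_1)$ and, independently, $j$ uniform in $\{1,\dots,L\}$. Put $k=L^{4j}$. Draw independent lists $\Lambda_0\sim\nu_0^{\otimes k}$ and $\Lambda_1\sim\nu_1^{\otimes k}$. Let $Y$ be a fair coin, and let $\Theta$ be a uniform entry of $\Lambda_Y$. Set $Z=(\tau,\Lambda_0,\Lambda_1)$, with context $c$.

Let $X=(Z,Y)$ and $\eta(X)=Y$. The law of $\Theta$ is $(\bar\nu+\rho)/2$. For each $h$ in its support, let $P_h$ be the law of $X$ given $\Theta=h$. These are the groups.

*Step 3: every judge is biased.* On the list branch, $Y$ is a fair coin independent of $(Z,V)$. So $\mathbb E|Y-V|\ge1/4$, and some group has $\mathbb E_h|Y-V|\ge1/4$. In that group $Y=h(c)$, so $|Y-V|=(2h(c)-1)(Y-V)$. One of the tests $h$ and $1$ therefore has error at least $1/12$.

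*Step 4: a formula for the deficiency.* We have
$$\delta_{\rm test}=\max_s\ \min_{\tilde s}\ \max_{b:\ \mathbb E|b(\Theta)|\le1}\ \mathbb E\bigl[b(\Theta)(s(X)-\tilde s(Z))\bigr].$$
Exchange the inner minimum and maximum, and then optimize $s$ and $\tilde s$ pointwise. This gives
$$\delta_{\rm test}=\tfrac12\max_b\Bigl(\mathbb E\bigl|\mathbb E[b(\Theta)\mid X]\bigr|-\mathbb E\bigl|\mathbb E[b(\Theta)\mid Z]\bigr|\Bigr).$$
The open branch contributes nothing. On the list branch, let $\bar b_y$ be the average of $b$ over $\Lambda_y$. The two conditional expectations are $\bar b_Y$ and $(\bar b_0+\bar b_1)/2$. Hence
$$\delta_{\rm test}=\tfrac18\max_b\mathbb E\Psi,\qquad\Psi=|\bar b_0|+|\bar b_1|-|\bar b_0+\bar b_1|,$$
where the expectation is over the list branch and $\mathbb E_{\bar\nu}|b|+\mathbb E_\rho|b|\le2$. Note that
$$\Psi\le\min\{2|\bar b_0|,\ 2|\bar b_1|,\ |\bar b_1-\bar b_0|\}.$$

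*Step 5: the deficiency is small.* Fix $b$, and write $b=\int_0^\infty\chi_t\,dt$ with $\chi_t=\operatorname{sign}(b)\mathbb 1\{|b|>t\}$. Condition on $\tau$ and $j$. Define
$$p(t)=\tfrac12(\nu_0+\nu_1)(|b|>t),\qquad m_\tau=\int_0^\infty p(t)\,dt,\qquad \Delta_t=\langle D_\tau,\chi_t\rangle.$$
Let $U_t$ be the average of $\chi_t$ over $\Lambda_1$ minus its average over $\Lambda_0$. Then
$$\mathbb EU_t=\Delta_t,\qquad\operatorname{Var}U_t\le2p(t)/k,\qquad\mathbb E|U_t|\le2p(t).$$
Call $t$ *common* if $p(t)\ge L^2/k$, *rare* if $p(t)<1/(L^2k)$, and *critical* otherwise. Let $E_y$ be the event that some entry of $\Lambda_y$ has $|b|>t$ for some rare $t$. Outside $E_0\cup E_1$, we have $U_t=0$ for all rare $t$. Therefore
$$\Psi\le2|\bar b_1|\mathbb 1_{E_0}+2|\bar b_0|\mathbb 1_{E_1}+\int_{\rm critical}|U_t|\,dt+\int_{\rm common}|U_t|\,dt. \tag{8}$$

*Rare levels.* The sets $\{|b|>t\}$ are nested, so their union over rare $t$ has $\nu_y$-measure at most $2/(L^2k)$. Thus $\mathbb P(E_y)\le2/L^2$. The lists are independent, so the first two terms of (8) have total expectation at most $8m_\tau/L^2$.

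*Critical levels.* The ranges $[L^{-4j-2},L^{-4j+2})$ are disjoint, so each $t$ is critical for at most one $j$. Averaged over $j$, the third term has expectation at most $2m_\tau/L$.

*Common levels.* Here $\sqrt{\operatorname{Var}U_t}\le\sqrt2\,p(t)/L$. By the AM–GM inequality,
$$|\Delta_t|\le\frac{p(t)}L+\frac{L\Delta_t^2}{4p(t)}\le\frac{p(t)}L+\frac{k\Delta_t^2}{4L}.$$
Since $k\le L^{4L}$, the last term of (8) has expectation at most
$$\frac{3m_\tau}L+\frac{L^{4L}}{4L}\int_0^\infty\Delta_t^2\,dt.$$

Now average over $\tau$. We have $\mathbb Em_\tau=\mathbb E_{\bar\nu}|b|$, and (7) gives $\mathbb E\int\Delta_t^2\,dt\le\gamma_0^2\,\mathbb E_\rho|b|$. Since $L\ge2$ and $\gamma_0^2L^{4L}\le1$,
$$\mathbb E\Psi\le\frac9L\,\mathbb E_{\bar\nu}|b|+\frac1{4L}\,\mathbb E_\rho|b|\le\frac{18}L .$$
Hence $\delta_{\rm test}\le3/L$. With Step 3, this proves the lower bound. ∎

**The example of lines.** Let $\mathcal C$ be the disjoint union of the finite projective planes. Let $\mathcal H$ consist of the indicators of their lines and the constant $1$. Two positive examples determine at most one line, and a positive example off that line identifies the constant. So a learner makes at most three mistakes, and $d\le3$.

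In a plane of order $n$, with $N=n^2+n+1$ points, take $c$ uniform. Let $\nu_1$ and $\nu_0$ be uniform on the lines of that plane that contain and miss $c$, respectively. Put $\alpha=1/(n+1)+1/n^2$. Any two lines meet in one point, which gives
$$\mathbb E[D_\tau D_\tau^\top]=\frac{\alpha^2n}{N}\Bigl(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^\top}N\Bigr)$$
on these $N$ lines. Thus $\gamma^2\le\alpha^2n\le4/n$ for arbitrarily large $n$, and $\gamma=0$.

### A.7 Proof of Theorem 5

Given $X$, the label $Y$ has mean $\eta(X)$ and is independent of $V$. So
$$\mathbb E_g(Y-V)^2-\mathbb E_g(Y-h)^2=\mathbb E_g(\eta-V)^2-\mathbb E_g(\eta-h)^2,$$
which is at most $Ca_g$ by (4). For the second claim, take $\mathbb E_g$ in (5). Each of $\mathbb E_g[\hat Y(Y-V)]$ and $\mathbb E_g[h(Z)(Y-V)]$ has absolute value at most $\operatorname{bias}_{g,\mathcal H}(V)$. ∎
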